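# The computational price of instance-optimality in differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse sensitivity mechanism estimates a $d$-dimensional statistic to within the amount by which about $d/\varepsilon$ changed records could move it. We call this number of records the *radius* of the guarantee, and we determine the radius attainable in polynomial time for a few coefficients of a median regression on $p$ features. For covariates in the unit $\ell_q$-ball, $q\in\{1,2\}$, we give an efficient pure differentially private mechanism with radius $\widetilde O(d\,p^{1/q}/\varepsilon)$. We then prove that the exponent $1/q$ is optimal. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient mechanism has radius $\mathrm{poly}(d/\varepsilon)\cdot p^{1/q-c}$ for any $c>0$, even when $\varepsilon=1$. Below this threshold, every efficient mechanism has essentially trivial error on some dataset whose local-minimax risk is zero. The proof uses no cryptographic or average-case assumption.

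## 1 Introduction

We ask whether private mechanisms can adapt optimally to their input in polynomial time. Without a limit on computation, there is a general way to adapt. Asi and Duchi [1, 2] show that the inverse sensitivity mechanism estimates any bounded statistic in $\mathbb R^d$ to within its modulus of continuity at radius roughly $d/\varepsilon$. Under a growth condition, this nearly matches their instance-specific lower bounds. Only the dimension of the released quantity enters the radius, however large the model behind it.

The mechanism requires a search over datasets. Asi and Duchi [1] therefore develop approximations based on local sensitivities and on gradients. These are efficient in many problems, but they are instance-optimal only when the approximation happens to be accurate. Their work leaves open whether this loss is necessary, even for robust regression, which motivates the gradient approximation.

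We settle this question for median regression. Suppose an analyst fits $p$ coefficients to covariates in the Euclidean unit ball and wants to publish one of them. The inverse sensitivity mechanism has radius about $1/\varepsilon$. Releasing the whole vector, as the gradient approximation does, corresponds to radius about $p/\varepsilon$. We show that radius $\sqrt p/\varepsilon$ is attainable efficiently and that any polynomial improvement in $p$ is NP-hard. Because the estimator is a linear program, the difficulty comes entirely from privacy.

### 1.1 Preliminaries

Datasets $\boldsymbol x,\boldsymbol x'\in\mathcal X^n$ are neighbors if their Hamming distance $d_{\rm ham}(\boldsymbol x,\boldsymbol x')$ is at most one.

**Definition 1.1** ([11]). *A mechanism $M$ is $(\varepsilon,\delta)$-differentially private (DP) if $\mathbb P(M(\boldsymbol x)\in A)\le e^\varepsilon\mathbb P(M(\boldsymbol x')\in A)+\delta$ for all neighbors and all events $A$. We write $\varepsilon$-DP when $\delta=0$.*

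#### 1.1.1 The radius of a mechanism

The modulus of continuity of $f:\mathcal X^n\to[-1,1]^d$ is
$$\omega_f(\boldsymbol x;r)=\sup\{\|f(\boldsymbol x')-f(\boldsymbol x)\|_2: d_{\rm ham}(\boldsymbol x,\boldsymbol x')\le r\}.$$
The path-length $\mathsf{len}_f(\boldsymbol x;t)$ is the least number of changed records that makes $f$ equal to $t$. The inverse sensitivity mechanism is the exponential mechanism [22] with a smoothed path-length as its score. It is $\varepsilon$-DP, and by [1, Theorem 2] its error is at most $\omega_f(\boldsymbol x;r)+\rho$ with probability $1-\beta$, where
$$r=O\Big(\frac{d\log(d/\rho)+\log(1/\beta)}{\varepsilon}\Big).\tag{1}$$
Informally, a mechanism has *radius* $r$ if its error on every dataset is $O(\omega_f(\boldsymbol x;r))$ plus a small additive term.

The local-minimax risk $\mathcal R(\boldsymbol x;r)$ of [1] is the least worst-case expected error of an $\varepsilon$-DP mechanism over the datasets within distance $r$ of $\boldsymbol x$. The constant mechanism shows that $\mathcal R(\boldsymbol x;r)\le\omega_f(\boldsymbol x;r)$.

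#### 1.1.2 Median regression

Fix $q\in\{1,2\}$. A record is a pair $(a,y)\in\mathbb Q^p\times\mathbb Q$ with $\|a\|_q\le1$, and the whole record is private. For a public integer $D$, let $\Theta=[-D,D]^p$, and let $\hat\theta(\boldsymbol x)$ be the least-norm minimizer over $\Theta$ of
$$\mathcal L(\theta;\boldsymbol x)=\sum_{i=1}^n|\langle a_i,\theta\rangle-y_i|.$$
Writing $[t]$ for the projection of $t$ onto $[-1,1]$, our statistic is
$$f(\boldsymbol x)=\big([\hat\theta_1(\boldsymbol x)],\dots,[\hat\theta_d(\boldsymbol x)]\big).\tag{2}$$
The output $0$ always has error at most $\sqrt d$.

**Notation** A mechanism is *efficient* if it runs in randomized time polynomial in the bit length of its input. The randomized exponential time hypothesis (rETH) states that 3SAT has no bounded-error algorithm with running time $2^{o(m)}$. By sparsification [18], $m$ may count both variables and clauses.

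### 1.2 Contributions

**An efficient approximation** In Section 2 we give an $\varepsilon$-DP mechanism for (2) with radius $\widetilde O(d\,p^{1/q}/\varepsilon)$. It needs no smoothness, curvature or distributional assumption, and its radius does not depend on $D$.

**A matching computational lower bound** Our main result, in Section 3, rules out radius $p^{-\gamma}(d/\varepsilon)(p/d)^{1/q}$ for every $\gamma>0$. It holds under $\mathsf{NP}\not\subseteq\mathsf{BPP}$ when $d/\varepsilon\ge p^{\Omega(1)}$, and under rETH when $d/\varepsilon$ is a sufficiently large power of $\log p$. For one coefficient and $\varepsilon$ in this range, the optimal radii are as follows, up to arbitrarily small powers of $p$.

| Covariates | Unlimited computation [1] | Polynomial time (this paper) |
|---|---|---|
| unit $\ell_2$-ball | $1/\varepsilon$ | $\sqrt p/\varepsilon$ |
| unit $\ell_1$-ball | $1/\varepsilon$ | $p/\varepsilon$ |

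**Applications** In Section 4 we deduce that no efficient mechanism is within any factor of the local-minimax risk. We also show that the path-length of a regression coefficient is NP-hard to approximate, and we obtain a nearly linear lower bound on the radius for general Boolean statistics.

### 1.3 Related work

The inverse sensitivity mechanism underlies the transformations from robustness to privacy of [4, 17], which are efficient when suitable convex relaxations exist. Chen, Sridharan and Steurer [7] ask whether efficient pure private algorithms can pay only for the intrinsic dimension of a problem, and they show that this is possible in several structured settings. Asi, Duchi and Talwar [3] efficiently release a single parameter of a smooth model by privately certifying its stability. Our lower bound shows that, for median regression on arbitrary data, the other parameters must be paid for.

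The closest lower bounds are those of Linder, Raskhodnikova, Smith and Steinke [20] and of Steinke and Steinke [28]. They count queries to a black-box function, so they do not apply to an explicit estimator. Cummings and Durfee [8] prove NP-hardness for their sensitivity preprocessing, which does not exclude other mechanisms. Lower bounds against all efficient mechanisms usually rest on cryptography [12, 14] or on the average-case hardness of robust estimation [13].

Our proofs borrow several ideas. The mechanism combines objective perturbation [6] with the known principle that total variation stability can be converted to privacy (see [5]). The reduction uses the univariate encoding of quadratic systems of Kipnis and Shamir [19] and the substitution behind Parvaresh–Vardy codes and expanders [25, 16]. Power sums and moment matrices appear in recent hardness results for rank, code and lattice problems [15, 24]; see also [26]. We claim no novelty for the inapproximability of low-weight codewords. What privacy requires in addition is an efficient decoder on unsatisfiable instances. Finally, simulating circuits by linear programs goes back to [10], and we adapt the use of several thresholds for non-Boolean values from [9].

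## 2 An approximation by random perturbations

Our mechanism replaces the search over nearby datasets by random sampling. It overwrites $r$ records so that they add a Gaussian linear term to the objective, and then solves the regression. The solution is not private, because it typically interpolates some of the records. Its distribution, however, is stable.

**Lemma 2.1.** *Let $u\sim\mathsf N(0,\sigma^2I_p)$. The minimizer $\theta_{\boldsymbol x}(u)$ of $\mathcal L(\theta;\boldsymbol x)-\langle u,\theta\rangle$ over $\Theta$ is almost surely unique. Adding one record to $\boldsymbol x$ changes its law by at most $1/\sigma$ in total variation.*

We can therefore release approximate medians of this distribution. Let $\mathcal G$ consist of the multiples of $1/\lceil\sqrt d/\rho\rceil$ in $[-1,1]$, and set
$$\lambda=4\log\frac{2d|\mathcal G|}{\beta},\qquad \sigma=\frac{56d\lambda}{\varepsilon},\qquad r=\Big\lceil\sigma p^{1/q}\big(2+\sqrt{2\log\sigma}\big)\Big\rceil.\tag{3}$$
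Appendix A.2 specifies the number of samples $T$ and the numerical precision.

---
**Algorithm 1:** Private coefficients by random perturbation

**Input:** $\boldsymbol x$, $\varepsilon$, $\rho$, $\beta$

1. If $r>n$, return $0$.
2. For $i=1,\dots,T$:
   - Draw $u\sim\mathsf N(0,\sigma^2I_p)$, and replace it by $0$ if $\|u\|_q>r$.
   - Form $\boldsymbol x^u$ by overwriting the first $r$ records with $(u/r,\,pD)$.
   - Let $Z^i$ be $f(\boldsymbol x^u)$ rounded to $\mathcal G^d$.
3. For $j\le d$ and $t\in\mathcal G$, set $s_j(t)=\frac1T\min\big(|\{i:Z^i_j\le t\}|,\ |\{i:Z^i_j\ge t\}|\big)$.
4. Independently draw each $t_j\in\mathcal G$ with probability proportional to $e^{\lambda s_j(t_j)}$, and return $(t_1,\dots,t_d)$.
---

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\rho,\beta\in(0,\frac12)$. Algorithm 1 is $\varepsilon$-DP and runs in time polynomial in its input length, $1/\varepsilon$, $1/\rho$ and $\log(1/\beta)$. On every dataset, with probability at least $1-\beta$,*
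$$\|M(\boldsymbol x)-f(\boldsymbol x)\|_2\le2\,\omega_f(\boldsymbol x;r)+\rho,\qquad r=\widetilde O\big(d\,p^{1/q}/\varepsilon\big).$$

The factor $p^{1/q}$ is the $\ell_q$-norm of a Gaussian vector. We show next that no efficient mechanism avoids it.

## 3 Computational lower bounds

We state the lower bound in terms of a number $\kappa$ satisfying
$$\varepsilon\kappa\le\min\{d,\ \log(1+\varepsilon/\delta)\}.\tag{4}$$
For pure privacy we may take $\kappa=\lfloor d/\varepsilon\rfloor$, which is the radius (1) up to logarithms.

**Theorem 2.** *Fix $q\in\{1,2\}$ and $\gamma\in(0,1)$. Let $d\le p^{1-\gamma}$ and $\kappa\le\mathrm{poly}(p)$ be positive integers computable from $p$ in time $\mathrm{poly}(p)$, and let $\varepsilon(p)>0$ and $\delta(p)\ge0$ satisfy (4). Assume that either*

*(a) $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and $\kappa\ge p^{\Omega(1)}$, or*

*(b) rETH holds and $\kappa\ge(\log p)^{C_\gamma}$, for a suitable constant $C_\gamma$.*

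*Then for every efficient $(\varepsilon,\delta)$-DP mechanism $M$ for the statistic (2), and for infinitely many $p$, there are $D\le2^{p^\gamma}$ and a dataset $\boldsymbol x$ of $\mathrm{poly}(p)$ records such that*
$$\mathbb E\|M(\boldsymbol x)-f(\boldsymbol x)\|_2\ge0.99\sqrt d\quad\text{and}\quad\omega_f(\boldsymbol x;r)\le p^{-\gamma/4}\sqrt d,\qquad r=p^{-\gamma}\kappa\,(p/d)^{1/q}.$$
*If $d\le p^{\gamma/2}$, then moreover $\omega_f(\boldsymbol x;r)=0$. Every number in $\boldsymbol x$ has at most $p^\gamma$ bits.*

For example, take $q=2$, $\varepsilon=1$ and $d$ a large power of $\log p$. The inverse sensitivity mechanism has polylogarithmic radius, while under rETH every efficient mechanism needs radius $p^{1/2-\gamma}$.

It would not be enough to show that $\omega_f$ is hard to compute, because a mechanism can be accurate without certifying that its input is stable. We need a distribution of datasets, samplable from a formula alone, with two properties. If the formula is unsatisfiable, the datasets are stable. If it is satisfiable, every private mechanism fails on them.

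### 3.1 Codes that decode unless a formula is satisfiable

A *labeled code* is a subgroup $\mathcal C\subseteq\{\pm1\}^N$ under coordinatewise multiplication, given by a basis, together with a homomorphism $\chi:\mathcal C\to\{\pm1\}$.

A *clip circuit* has real inputs and gates of the form $z_g=[\alpha_0+\sum_h\alpha_hz_h]$, where $h$ ranges over earlier nodes and the coefficients are integers. Its *size* counts inputs and gates. Its *weight* is the largest sum of absolute coefficients at a gate.

For a 3-CNF formula $\varphi$, let $|\varphi|$ be the number of variables, plus twice the number of clauses, plus one.

**Theorem 3.** *For every $\gamma\in(0,1)$ there is an integer $C$ with the following property. Given $\varphi$, a power of two $m\ge\max(C,|\varphi|)$, and an integer $S$ with $m^C\le S\le2^m$, one can construct in time $\mathrm{poly}(S)$ a labeled code $(\mathcal C,\chi)$ and a clip circuit $\Psi$. The circuit has size and weight at most $S$, has depth at most $S^\gamma$, and agrees with $\chi$ on $\mathcal C$. Moreover:*

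*(i) If $\varphi$ is satisfiable, some $v\in\mathcal C$ has $\chi(v)=-1$ and at most $m^C$ entries equal to $-1$.*

*(ii) If $\varphi$ is unsatisfiable, then $\Psi(z)=\chi(w)$ whenever $w\in\mathcal C$ and $z\in\mathbb R^N$ differ in at most $S^{1-\gamma}$ coordinates.*

The circuit corrects almost as many errors as it has nodes. This is the source of the sharp exponent in Theorem 2.

### 3.2 From codes to regression

Median regression can evaluate a clip circuit in such a way that changed records disturb a few inputs and no gates. We write $w^1,\dots,w^d$ for the rows of a matrix $w$.

**Lemma 3.1.** *Let $\Psi$ be a clip circuit with $N$ inputs, size at most $p/d$, weight at most $p$ and depth $\Delta\ge1$. Let $k,\bar r$ be positive integers, and set $\phi=k/\lceil d^{1/q}\rceil$. There are $D=(2p(\bar r+k))^{O(\Delta)}$ and a map $w\mapsto\boldsymbol x(w)$ from $\{\pm1\}^{d\times N}$ to datasets of $O(p(\bar r+k))$ records, computable in time $\mathrm{poly}(p,\bar r,k)$, such that:*

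*(i) Changing one column of $w$ changes at most $k$ records.*

*(ii) If $d_{\rm ham}(\boldsymbol x(w),\boldsymbol x')\le r\le\bar r$, then $f(\boldsymbol x')=(\Psi(z^1),\dots,\Psi(z^d))$ for a real matrix $z$ that differs from $w$ in at most $(4r/\phi)^q$ entries.*

We apply the lemma to random codewords with labels $b_1,\dots,b_d$. If $\varphi$ is unsatisfiable, the statistic equals $b$ and is stable. If $\varphi$ is satisfiable, multiplying suitable rows by $v$ erases all information about $b$ while changing few records. The following packing bound then applies, although the reduction never finds $v$.

**Lemma 3.2.** *Let $b$ be uniform on $\{\pm1\}^d$. Let $\boldsymbol x,\boldsymbol x'$ be random datasets such that $\boldsymbol x'$ is independent of $b$ and $d_{\rm ham}(\boldsymbol x,\boldsymbol x')\le\tau\kappa$, where $\tau\le\frac12$ and (4) holds. Every $(\varepsilon,\delta)$-DP mechanism with values in $[-1,1]^d$ satisfies $\mathbb E\langle M(\boldsymbol x),b\rangle\le4d\sqrt\tau$.*

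## 4 Applications

### 4.1 Local-minimax optimality

Theorem 2 excludes efficient instance-optimality in the sense of [1], even if the neighborhoods are enlarged polynomially and any approximation factor is allowed.

**Proposition 4.1.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and fix $B\ge1$ and $c\in(0,1)$. No efficient $1$-DP mechanism for (2) satisfies*
$$\mathbb E\|M(\boldsymbol x)-f(\boldsymbol x)\|_2\le\Gamma\cdot\omega_f\big(\boldsymbol x;\,d^Bp^{1/q-c}\big)+0.9\sqrt d$$
*on all inputs, where $\Gamma$ is any finite function of the input. The same holds with $\mathcal R$ in place of $\omega_f$.*

### 4.2 Approximating the path-length

The number of records needed to reverse the sign of a coefficient is also a standard measure of the robustness of a regression; see [23] for least squares.

**Proposition 4.2.** *Fix $\gamma\in(0,\frac14)$. Given a median regression dataset with $f(\boldsymbol x)=1$ for $d=1$, it is NP-hard to distinguish $\mathsf{len}_f(\boldsymbol x;-1)\le p^\gamma$ from $\omega_f(\boldsymbol x;p^{1/q-\gamma})=0$.*

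### 4.3 General Boolean statistics

For general statistics, access to the source code does not remove the barrier that [20, 28] prove for black boxes. This remains true when each record is a single bit.

**Proposition 4.3.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and fix $\gamma\in(0,1)$. No efficient algorithm, given a Boolean circuit $f$ and $\boldsymbol x\in\{\pm1\}^n$, is $n^{-\gamma}$-DP in $\boldsymbol x$ and returns $f(\boldsymbol x)$ with probability at least $2/3$ whenever $\omega_f(\boldsymbol x;n^{1-\gamma})=0$.*

**Comparison with the approximate inverse sensitivity framework** Our results show that every efficient approximation of the inverse sensitivity mechanism for median regression, including those of the kind proposed in [1], loses a factor of about $p^{1/q}$ in the radius on some datasets. Three limits should be kept in mind.

- For pure privacy, Theorems 1 and 2 differ by a factor of $d^{1/q}$, so the optimal dependence on $d$ remains open.
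- The hard instances have coefficients on widely separated scales. We do not prove hardness for $D=\mathrm{poly}(p)$.
- Theorem 2 does not cover constant $\varepsilon$ with $\delta=1/\mathrm{poly}(p)$. Some lower bound on $\kappa$ is necessary, since the algorithm of [20] releases one coefficient to constant accuracy with $n^{O(1/\varepsilon)}$ evaluations of $f$.

## Broader Impact

Instance-specific guarantees are attractive because they promise useful answers at strong privacy levels. Our results indicate when that promise needs assumptions on the data. They are worst-case statements and do not justify weakening privacy in any particular analysis.

# Appendix

## A Proofs of Section 2

### A.1 Proof of Lemma 2.1

The hyperplanes $\langle a_i,\theta\rangle=y_i$ cut $\Theta$ into polytopes with at most $V=(n+2p)^p$ vertices in total. The objective is affine on each polytope, so its set of minimizers is the convex hull of its minimizing vertices. Two distinct vertices tie only when $u$ lies on a certain hyperplane. Outside these at most $V^2$ hyperplanes, the minimizer is therefore unique and locally constant in $u$.

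Let $\boldsymbol x'$ be $\boldsymbol x$ with $(a,y)$ added. Set $H_+=\{\theta:\langle a,\theta\rangle\ge y\}$, and let $H_-$ be its complement. For either sign,
$$\mathcal L(\theta;\boldsymbol x')-\langle u,\theta\rangle\ \ge\ \mathcal L(\theta;\boldsymbol x)-\langle u\mp a,\theta\rangle\mp y,$$
with equality on $H_\pm$. Hence, almost surely, $\theta_{\boldsymbol x}(u\mp a)\in H_\pm$ implies $\theta_{\boldsymbol x'}(u)=\theta_{\boldsymbol x}(u\mp a)$.

Since $\|a\|_2\le1$, the laws of $u$ and $u\mp a$ are within $1/(2\sigma)$ in total variation. For every event $A$,
$$\mathbb P(\theta_{\boldsymbol x'}(u)\in A\cap H_\pm)\ge\mathbb P(\theta_{\boldsymbol x}(u)\in A\cap H_\pm)-\frac1{2\sigma}.$$
Adding the two inequalities proves the lemma. ∎

### A.2 Proof of Theorem 1

If $r>n$, the output is constant and equals the value of $f$ on the all-zero dataset, so the claims hold. Assume $r\le n$, and set
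$$\pi_0=\big(e^{-\lambda}/|\mathcal G|\big)^d,\qquad\delta_0=\varepsilon\pi_0/16,\qquad T=\lceil\sigma^2\log(4d|\mathcal G|/\delta_0)\rceil.$$
In step 2 we use a rational vector $\tilde u$ within Euclidean distance $1/(2V^2)$ of an exact Gaussian $u$, except with probability $1/(2\sigma)$. We implement step 4 with total variation error at most $\delta_0$. Both require polynomially many bits. Evaluating $f$ takes a linear program and a convex quadratic program, so the running time is polynomial.

**Privacy.** Let $\boldsymbol x_{>r}$ denote the last $n-r$ records. When $\|\tilde u\|_q\le r$, we have on $\Theta$
$$\mathcal L(\theta;\boldsymbol x^{\tilde u})=\mathcal L(\theta;\boldsymbol x_{>r})-\langle\tilde u,\theta\rangle+rpD.$$
Except with probability $1/\sigma$, we have $\|u\|_2\le\sigma(\sqrt p+\sqrt{2\log\sigma})$, and then an accurate $\tilde u$ has $\|\tilde u\|_q\le r$. The probability that $u$ lies within $1/(2V^2)$ of one of the hyperplanes of Appendix A.1 is at most $1/(2\sigma)$. Thus the regression in step 2 returns $\theta_{\boldsymbol x_{>r}}(u)$ except with probability $2/\sigma$. By Lemma 2.1, the laws of $Z^i$ on neighboring datasets are within $6/\sigma$ in total variation.

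Fix $\boldsymbol x$. Let $\pi$ be the law of step 4 when the empirical frequencies are replaced by their expectations under $\boldsymbol x$. Then $\pi(t)\ge\pi_0$ for all $t\in\mathcal G^d$.

Run the algorithm on $\boldsymbol x'$, which is either $\boldsymbol x$ or a neighbor. By Hoeffding's inequality, except with probability $\delta_0$, all $2d|\mathcal G|$ frequencies are within $1/\sigma$ of their expectations. The scores are then within $7/\sigma$ of those defining $\pi$. So the exact conditional law of step 4 is within a factor $e^{14d\lambda/\sigma}=e^{\varepsilon/4}$ of $\pi$. Since $2\delta_0\le\varepsilon\pi(t)/8$,
$$e^{-\varepsilon/2}\le e^{-\varepsilon/4}-\frac\varepsilon8\le\frac{\mathbb P(M(\boldsymbol x')=t)}{\pi(t)}\le e^{\varepsilon/4}+\frac\varepsilon8\le e^{\varepsilon/2}.$$
This proves $\varepsilon$-DP.

**Utility.** Every sample satisfies $\|Z^i-f(\boldsymbol x)\|_2\le\omega_f(\boldsymbol x;r)+\rho/2$. An empirical median has score at least $1/2$. Hence all the chosen $t_j$ have score at least $1/4$, except with probability $d|\mathcal G|e^{-\lambda/4}+\delta_0\le\beta$.

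On this event, for each $j$, at least a quarter of the samples have $|Z^i_j-f_j(\boldsymbol x)|\ge|t_j-f_j(\boldsymbol x)|$. Therefore
$$\|t-f(\boldsymbol x)\|_2^2\le\frac4T\sum_i\|Z^i-f(\boldsymbol x)\|_2^2\le(2\omega_f(\boldsymbol x;r)+\rho)^2.\qquad∎$$

## B Proof of Theorem 3

We first encode $\varphi$ as a sparse polynomial. A codeword will store a sequence that behaves like the powers of a root. Changing few coordinates will add a linear recurrent sequence of low order, and when there is no root we can identify the effect of that sequence on the label. We write codes additively over $\mathbb F_2$ until Appendix B.4.

### B.1 Sparse polynomials and recurrent sequences

Let $K=2^m$, and let $\mathbb K=\mathbb F_2(\xi)$ be the field with $K$ elements. It can be constructed in time $\mathrm{poly}(m)$ [27].

**Lemma B.1** (after [19]). *One can compute $F_1\in\mathbb K[X]$, of degree less than $K$ and with at most $m^2$ nonconstant terms, that has a nonzero root in $\mathbb K$ if and only if $\varphi$ is satisfiable.*

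**Proof** A clause says that a product of three affine functions over $\mathbb F_2$ vanishes. With one new variable it becomes two quadratic equations. Add a variable constrained to equal $1$, and pad to $m$ equations $P_1,\dots,P_m$ in $m$ variables. Write linear terms as squares.

Identify $\mathbb F_2^m$ with $\mathbb K$ through the basis $1,\xi,\dots,\xi^{m-1}$. Every coordinate function is $\mathbb F_2$-linear, so it has the form $\sum_{i<m}c_iX^{2^i}$, with coefficients computable by linear algebra. Substituting these into $\sum_l\xi^{l-1}P_l$ gives a polynomial whose nonconstant terms have exponents $2^i+2^j$. Its roots in $\mathbb K$ are exactly the solutions of the system, all of which are nonzero. Finally replace $X^K$ by $X$. ∎

Let $F_2=X^{K-1}-1$. Then $\varphi$ is unsatisfiable exactly when $F_1$ and $F_2$ have no common root in the algebraic closure $\overline{\mathbb K}$.

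A sequence $(\eta_j)_{j\ge0}$ over $\mathbb K$ has *order at most $R$* if some nonzero polynomial $g=\sum_ig_iX^i$ of degree at most $R$ annihilates it, meaning that $\sum_ig_i\eta_{j+i}=0$ for all $j$. Equivalently, $\eta_j=u^\top U^jv$ for an $R\times R$ matrix $U$. We use three standard facts.

- The order of a sum is at most the sum of the orders.
- Restriction to an arithmetic progression does not increase the order.
- The first $2R$ terms determine the sequence and its minimal polynomial, which can be computed in polynomial time [21].

### B.2 Storing one sequence

Let $A\ge5$ be a constant, fixed in Appendix B.4. Choose $Q$ with $m^A\le Q<m^{2A}$ such that $\log_2Q$ is a power of two. For large $m$, $\log_2Q$ divides $m$, so $\mathbb K$ has a subfield $\mathbb F$ of size $Q$. Let $c\ge1$ satisfy $Q^c\le K$, so that $c\le m$, and set
$$h=\frac Q{4m^2},\qquad L=h^c,\qquad r_0=\frac L{16}.$$

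Let $\mathcal P_i$ be the space of polynomials in $\mathbb K[Z_0,\dots,Z_{c-1}]$ of degree less than $ih$ in each variable. Define
$$G^\flat(X)=G(X,X^h,\dots,X^{h^{c-1}}).$$
This map is a ring homomorphism. By base-$h$ expansion, it maps $\mathcal P_1$ bijectively onto the univariate polynomials of degree less than $L$. We write $g\mapsto g^\sharp$ for the inverse.

A *block* is a vector $w\in\mathbb K^{\mathbb F^c}$, which acts on polynomials by $w(G)=\sum_zw_zG(z)$. It is *valid* if $w(G)=0$ for every $G\in\mathcal P_3$ with $G^\flat=0$. It *stores* the sequence $\mu_j=w((X^j)^\sharp)$, $0\le j<L$.

**Lemma B.2.** *(i) For all $\alpha,\beta\in\mathbb K$, some valid block with at most $Q$ nonzero entries stores $(\beta\alpha^j)_{j<L}$.*

*(ii) Suppose that $w'$ differs in at most $r_0$ entries from a valid block $w$ storing $\mu$. From $w'$ one can compute in polynomial time a sequence $(\mu_j+\eta_j)_{j<L}$, where $\eta$ has order at most $2r_0$.*

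**Proof** (i) Choose $\psi_l\in\mathbb F_2[X]$ of degree less than $m$ with $\psi_l(\xi)=\alpha^{h^l}$, and let $\psi=(\psi_0,\dots,\psi_{c-1})$. For $G\in\mathcal P_3$, the polynomial $G(\psi(X))$ has degree less than $3hcm\le Q$. Lagrange interpolation on $\mathbb F$ gives coefficients $\ell_t\in\mathbb K$, independent of $G$, such that
$$G^\flat(\alpha)=G(\psi(\xi))=\sum_{t\in\mathbb F}\ell_t\,G(\psi(t)).$$
Each $\psi(t)$ lies in $\mathbb F^c$. The block $w=\beta\sum_t\ell_t\mathbf 1_{\psi(t)}$ therefore satisfies $w(G)=\beta G^\flat(\alpha)$ on $\mathcal P_3$, which proves (i).

(ii) By counting dimensions, there is a nonzero $g_0$ of degree at most $r_0$ such that $g_0^\sharp$ vanishes on the support of $w'-w$. Since $w$ is valid, $g=g_0$ solves the linear system
$$w'(g^\sharp H)=0\qquad\text{for all }H\in\mathcal P_2\text{ with }H^\flat=0.\tag{5}$$
The algorithm finds any nonzero solution $g$ of degree at most $r_0$. For $F$ of degree less than $L$, let $\lfloor F/g\rfloor$ be the polynomial quotient, and define the linear functional
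$$\tilde\mu(F)=w'\big(g^\sharp\,\lfloor F/g\rfloor^\sharp\big).$$
The output is $(\tilde\mu(X^j))_{j<L}$.

If $F=g\,g_0P$ has degree less than $L$, then
$$\tilde\mu(F)=w'\big(g^\sharp(g_0P)^\sharp\big)=w'(g^\sharp g_0^\sharp P^\sharp)=w(g^\sharp g_0^\sharp P^\sharp)=w(F^\sharp).$$
The second equality uses (5), the third uses the choice of $g_0$, and the fourth uses the validity of $w$. So the differences $\tilde\mu(X^j)-\mu_j$ obey the recurrence $gg_0$ throughout $0\le j<L$. Extending them by this recurrence gives $\eta$. ∎

### B.3 The base code

Write $F_i=\sum_{e\in J}F_{i,e}X^e$ for $i=1,2$, where $J\subseteq\{0,\dots,K-1\}$ and $|J|\le m^2+2$. For $e\in J$ and $0\le k\le2m$, define the arithmetic progression
$$I_{k,e}=\big(2^kj+(Ke\bmod2^k)\big)_{0\le j<L}.$$
All the $I_{0,e}$ equal $I_0=(0,\dots,L-1)$, and $I_{2m,e}=(K^2j+Ke)_{j<L}$. The first $L/2$ terms of $I_{k+1,e}$ belong to $I_{k,e}$. There are at most $3m^3$ distinct progressions. Let $E$ be their union.

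A codeword consists of one valid block for each progression, subject to three conditions:

1. There is a function $\mu:E\to\mathbb K$ such that each block stores the restriction of $\mu$ to its progression.
2. $\sum_{e}F_{i,e}\,\mu(K^2j+Ke)=0$ for $i=1,2$ and all $j<L$.
3. $\mu(0)\in\mathbb F_2$.

The label of the codeword is $\mu(0)$. Writing each field element as $m$ bits, all conditions are $\mathbb F_2$-linear. The length is at most $3m^4Q^c$, and we pad with zeros to length $N_0=Q^{c+1}$.

**Lemma B.3.** *If $\varphi$ is satisfiable, some codeword has label $1$ and Hamming weight at most $Q^2$. There is a decoder with running time $N_0^{O(1)}$, with an absolute exponent, that returns the label of every codeword. If $\varphi$ is unsatisfiable, it still returns that label after any $r_0$ bits are changed.*

**Proof** Suppose that $\alpha\in\mathbb K$ is a nonzero root of $F_1$, and take $\mu(i)=\alpha^i$. Since $\alpha^K=\alpha$, the sum in condition 2 equals $\alpha^jF_i(\alpha)=0$. On each progression $\mu$ is a geometric sequence. Lemma B.2(i) thus gives a codeword with label $1$ and weight at most $3m^4Q\le Q^2$.

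Now suppose that $\varphi$ is unsatisfiable, and that we receive a word within distance $r_0$ of a codeword with function $\mu$. We decode in three steps.

*Step 1: reduce to a single error sequence.* Apply Lemma B.2(ii) to each block. On each progression $I$ we obtain $\mu+\eta^I$, where $\eta^I$ has order at most $2r_0$. Let $\eta=\eta^{I_0}$, an infinite sequence. We claim that we can compute $\mu(i)+\eta_i$ for every $i\in E$.

These values are known on $I_0$. Suppose they are known on $I_{k,e}$, and let $I=I_{k+1,e}$. The difference between $\eta^I$ and the restriction of $\eta$ to $I$ has order at most $4r_0$. We know its first $L/2=8r_0$ terms, because those indices lie in $I_{k,e}$. We can therefore compute all $L$ terms and subtract them from $\mu+\eta^I$. The claim follows by induction on $k$.

*Step 2: find a recurrence.* Let $\zeta_l=\eta_{Kl}$. Write $\eta_l=u^\top U^lv$ with $U$ of size $2r_0\le K$. Over $\overline{\mathbb K}$, $U$ is the sum of a diagonalizable matrix and a nilpotent matrix that commute. Since $K$ is a power of the characteristic, $U^K$ is diagonalizable. Hence
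$$\zeta_l=\sum_{\alpha\in\Omega}c_\alpha\alpha^l$$
for a set $\Omega\subset\overline{\mathbb K}$ of size at most $2r_0$ and nonzero $c_\alpha$, with $0^0=1$. The minimal polynomial of $\zeta$ is $g=\prod_{\alpha\in\Omega}(X-\alpha)\in\mathbb K[X]$.

By Step 1 and condition 2, we can compute, for $i=1,2$ and $j<L$,
$$\nu^{(i)}_j:=\sum_eF_{i,e}\,\zeta_{Kj+e}=\sum_{\alpha\in\Omega}c_\alpha F_i(\alpha)\,(\alpha^K)^j.\tag{6}$$
The elements $\alpha^K$ are distinct. So the minimal polynomial of $\nu^{(i)}$, which we can compute from these $L$ terms, is the product of $X-\alpha^K$ over those $\alpha\in\Omega$ with $F_i(\alpha)\ne0$.

Because $F_1$ and $F_2$ have no common root, the least common multiple of the two minimal polynomials is $\prod_{\alpha\in\Omega}(X-\alpha^K)$. This equals $g$, since the $K$-th power map fixes the coefficients of $g$. We have thus computed $g$.

*Step 3: recover the label.* A sequence annihilated by $g$ is determined by its first $\deg g$ terms. Its $l$-th term is a linear form in these, whose coefficients are those of $X^l\bmod g$ and can be found by repeated squaring. So (6) is a linear system for the initial terms of $\zeta$.

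The solution is unique. Indeed, the difference of two solutions has the form $\sum_{\alpha\in\Omega}c'_\alpha\alpha^l$. By (6) and the Vandermonde determinant, $c'_\alpha F_i(\alpha)=0$ for both $i$, so every $c'_\alpha$ is zero. We therefore obtain $\zeta_0=\eta_0$, and with it $\mu(0)$.

Each step takes time polynomial in $N_0$. The full decoder first tests whether its input is a codeword, and if so returns its label. Otherwise it runs the three steps, returning an arbitrary bit if one fails. For unsatisfiable $\varphi$ the initial test never changes the answer, because the three steps also return the label of an uncorrupted codeword. ∎

### B.4 Real inputs and composition

We now write bits as $\pm1$. The gate $[1-z-z']$ computes NAND, so the decoder of Lemma B.3 has a clip circuit of size $N_0^{O(1)}$ that is correct on Boolean inputs.

To handle a real input $z$, form the $2N_0+1$ vectors
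$$z^{(i)}_j=\big[\,2(N_0+1)z_j-2i\,\big],\qquad i=-N_0,\dots,N_0.$$
Run the Boolean decoder on each of them, add the results, and clip the sum.

If $z_j=\pm1$, then $z^{(i)}_j=z_j$ for every $i$. For any real $z_j$, the value $z^{(i)}_j$ is non-Boolean for at most one $i$. Suppose that $\varphi$ is unsatisfiable and that $z$ differs from a codeword with label $b$ in at most $r_0$ coordinates. Then at least $N_0+1$ of the vectors are Boolean and decode to $b$. The remaining results, at most $N_0$ of them, lie in $[-1,1]$, so the clipped sum is exactly $b$. For every $\varphi$, the circuit also returns the label on codewords. Its size and weight are at most $N_0^{C_0}$, for an absolute constant $C_0\ge1$.

We make the circuit nearly linear in size by composing the code with itself. Level $1$ is the base code. A level-$j$ codeword consists of $N_0$ codewords of level $j-1$ whose labels form a base codeword, and it takes the label of that base codeword. We decode recursively. By induction, level $t$ has the following properties.

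- The circuit returns the label on codewords. It has size and weight at most $N_0^{t+C_0}$, and depth at most $tN_0^{C_0}$.
- If $\varphi$ is satisfiable, some codeword with label $-1$ has at most $Q^{2t}$ entries equal to $-1$.
- If $\varphi$ is unsatisfiable, the circuit corrects $r_0^t$ real errors. This is because at most $r_0$ of the $N_0$ parts can contain more than $r_0^{t-1}$ errors.

It remains to choose the parameters. Given $S$, let $c$ be the largest integer with $Q^{(c+1)(t+C_0)}\le S$. Then the size and weight are at most $S$, and $Q^c\le S\le K$ as required. Since $h\ge Q^{1-3/A}$, we have $r_0\ge Q^{c(1-3/A)-1}$, and so
$$\frac{\log r_0^t}{\log S}\ge\frac t{t+C_0}\cdot\frac{c(1-3/A)-1}{c+2}.$$
The right side is at least $1-\gamma$ once $A$, $t$ and $c$ exceed a constant depending on $\gamma$. Fix such $A$ and $t$, with also $C_0/(t+C_0)\le\gamma/2$.

Because $S\ge m^C$ and $Q<m^{2A}$, taking $C$ large makes $c$ large enough. It also ensures that $Q^{2t}\le m^C$ and that the depth is at most $tS^{\gamma/2}\le S^\gamma$. A basis of the code and its labels can be computed by linear algebra in time $\mathrm{poly}(S)$. ∎

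## C Remaining proofs of Section 3

### C.1 Proof of Lemma 3.1

**The dataset.** Take $d$ disjoint copies of $\Psi$ and assign a feature to each node, with the $d$ outputs first. Any remaining features are unused. Let $e_g$ be the basis vector of node $g$, and index the inputs by pairs $(i,j)$ with $i\le d$ and $j\le N$. Set
$$W=4\bar r+2k,\qquad\Lambda=Wp^3,\qquad D=\Lambda^\Delta.$$
We may assume that every node feeds into an output, so that the outputs have depth $\Delta$. Give node $g$ the scale $s_g=\Lambda^{\Delta-\mathrm{depth}(g)}$, and write $z_g=\theta_g/s_g$. The outputs have scale $1$.

The dataset $\boldsymbol x(w)$ has three kinds of records.

- *Walls.* For each node $g$, include $W$ copies each of $(\frac12e_g,\frac12s_g)$ and $(\frac12e_g,-\frac12s_g)$.
- *Gates.* For each gate $g$ with coefficients $\alpha$, include $W$ copies of
$$\Big(\tfrac12e_g-\tfrac12\sum_h\alpha_h\frac{s_g}{s_h}e_h,\ \ \tfrac12\alpha_0s_g\Big).$$
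Each copy has loss $\frac12|\theta_g-s_gt_g|$, where $t_g=\alpha_0+\sum_h\alpha_hz_h$.
- *Anchors.* For each column $j$, include $k$ copies of $\big(\lceil d^{1/q}\rceil^{-1}\sum_iw^i_j\,e_{(i,j)},\ pD\big)$.

All covariates have $\ell_q$-norm at most $1$, because $s_g/s_h\le1/\Lambda$ when $h$ feeds $g$. Only the anchors depend on $w$, which proves (i).

On $\Theta$, the anchors contribute a constant minus $\phi\sum_{i,j}w^i_j\theta_{(i,j)}$. For a node $h$, the records of the gates that read $h$ have total Lipschitz constant in $\theta_h$ at most
$$\frac{Wp^2}{2\Lambda}=\frac1{2p}\le\frac\phi2.\tag{7}$$

Let $\theta$ be any minimizer of $\mathcal L(\cdot;\boldsymbol x')$. The difference $\mathcal L(\cdot;\boldsymbol x')-\mathcal L(\cdot;\boldsymbol x(w))$ is a signed sum of at most $2r$ single-record losses.

**Every gate is evaluated exactly.** Fix a gate $g$ and vary only $\theta_g$. The objective is
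$$\tfrac W2\big(|\theta_g-s_g|+|\theta_g+s_g|+|\theta_g-s_gt_g|\big)$$
plus a function with Lipschitz constant at most $2r+\phi/2<W/2$. The displayed function is minimized at the median $s_g[t_g]\in[-D,D]$, and it grows at rate at least $W/2$ on both sides. Hence $z_g=[t_g]$. It follows that $f(\boldsymbol x')=(\Psi(z^1),\dots,\Psi(z^d))$, where $z^i_j=z_{(i,j)}$.

**Few inputs are wrong.** Let $B$ be the set of inputs with $z^i_j\ne w^i_j$. Move each $\theta_{(i,j)}$ with $(i,j)\in B$ a small distance $\epsilon$ toward $w^i_jD$. This move stays in $\Theta$ and has three effects.

- The wall losses are unchanged, and the anchor losses decrease by $\epsilon\phi|B|$.
- By (7), the gate losses increase by at most $\epsilon\phi|B|/2$.
- By Hölder's inequality, the at most $2r$ remaining terms increase by at most $2r\epsilon|B|^{1-1/q}$ in total.

If $B$ is nonempty, the optimality of $\theta$ gives $\phi|B|/2\le2r|B|^{1-1/q}$. Hence $|B|\le(4r/\phi)^q$. ∎

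### C.2 Proof of Lemma 3.2

Let $P$ and $P_0$ be the laws of $\langle M(\boldsymbol x),b\rangle/d$ and $\langle M(\boldsymbol x'),b\rangle/d$. Apply group privacy conditionally on $(b,\boldsymbol x,\boldsymbol x')$ and average. For every event $A$,
$$P(A)\le e^{\varepsilon\tau\kappa}P_0(A)+\frac\delta\varepsilon\big(e^{\varepsilon\tau\kappa}-1\big)\le e^{\tau d}P_0(A)+\tau.$$
The last step uses (4) and the convexity bound $e^{\varepsilon\tau\kappa}-1\le\tau(e^{\varepsilon\kappa}-1)$. The measure $P_1=\min(P,e^{\tau d}P_0)$ therefore has mass $\mu\ge1-\tau$.

Since $M(\boldsymbol x')$ is independent of $b$, we have $\int e^{sv}\,dP_0(v)\le e^{s^2/(2d)}$ for all $s>0$. Jensen's inequality gives
$$\frac1\mu\int v\,dP_1(v)\le\inf_{s>0}\frac{\tau d+\log(1/\mu)+s^2/(2d)}s\le\sqrt{6\tau},$$
where we used $\log(1/\mu)\le2\tau$. As $P$ is supported on $[-1,1]$, we conclude that $\int v\,dP(v)\le\sqrt{6\tau}+\tau\le4\sqrt\tau$. ∎

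### C.3 Proof of Theorem 2

Suppose that an efficient $(\varepsilon,\delta)$-DP mechanism $M$ has expected error below $0.99\sqrt d$ on every dataset with the stated properties, for all large $p$. Clipping its output preserves privacy and cannot increase its error, so we assume it takes values in $[-1,1]^d$. We use $M$ to decide whether a formula $\varphi$ is satisfiable.

**Parameters.** Let $C$ be the constant of Theorem 3 for $\gamma/8$. Let $m$ be the least power of two that is at least $|\varphi|$; we may assume that $m$ is large. In case (a), let $p$ be a sufficiently large fixed power of $m$. In case (b), let $p=2^{\lceil m/\log_2m\rceil}$ and $C_\gamma=C+2$. In both cases, with $S=\lfloor p/d\rfloor$,
$$m^{C+1}\le\min\{\kappa,\ p^{\gamma/4}\}\qquad\text{and}\qquad m^C\le S\le2^m.$$

**The test.** Construct $(\mathcal C,\chi,\Psi)$ by Theorem 3. If $\chi\equiv1$, answer "unsatisfiable", which is correct by Theorem 3(i). Otherwise apply Lemma 3.1 with $k=\lfloor\kappa/m^{C+1}\rfloor$ and $\bar r=\kappa p$. The resulting datasets have $\mathrm{poly}(p)$ records. Their entries and $D$ have $O(p^{\gamma/8}\log p)\le p^\gamma$ bits.

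Draw $b$ uniformly from $\{\pm1\}^d$. Given $b$, draw each $w^i$ independently and uniformly from the codewords with label $b_i$. Compute
$$Y=\langle M(\boldsymbol x(w)),b\rangle/d\in[-1,1].$$
Lemma 3.1(ii) with $r=0$ shows that $f(\boldsymbol x(w))=b$.

**Unsatisfiable formulas.** We have $\phi\ge\kappa p^{-\gamma/4}/(4d^{1/q})$. By Lemma 3.1(ii), changing at most $r=p^{-\gamma}\kappa(p/d)^{1/q}$ records disturbs at most
$$(4r/\phi)^q\le256\,p^{1-3\gamma/4}$$
inputs. By Theorem 3(ii), a coordinate of $f$ changes only if more than $S^{1-\gamma/8}\ge p^{1-\gamma/8}/(2d)$ inputs of its copy of $\Psi$ are disturbed. For large $p$, the number of changed coordinates is therefore at most
$$512\,d\,p^{-5\gamma/8}\le d\,p^{-\gamma/2}/4.$$
Each coordinate changes by at most $2$, so $\omega_f(\boldsymbol x(w);r)\le p^{-\gamma/4}\sqrt d$. If $d\le p^{\gamma/2}$, no coordinate changes and the modulus is zero.

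The assumed accuracy of $M$ thus applies to every $\boldsymbol x(w)$. By Cauchy–Schwarz, $Y\ge1-\|M(\boldsymbol x(w))-b\|_2/\sqrt d$, and so $\mathbb EY\ge0.01$.

**Satisfiable formulas.** Let $v$ be the codeword of Theorem 3(i). Define $\tilde w^i=w^i$ if $b_i=1$, and $\tilde w^i=w^iv$ if $b_i=-1$. Conditionally on $b$, the rows of $\tilde w$ are independent and uniform on $\ker\chi$. Hence $\boldsymbol x(\tilde w)$ is independent of $b$.

The matrices $w$ and $\tilde w$ differ in at most $m^C$ columns. By Lemma 3.1(i), the two datasets differ in at most $km^C\le\kappa/m$ records. Lemma 3.2 gives $\mathbb EY\le4/\sqrt m$.

For large $m$, a constant number of independent samples of $Y$ distinguishes the two cases with probability at least $2/3$. The running time is $\mathrm{poly}(p)$, which is $\mathrm{poly}(m)$ in case (a) and $2^{o(m)}$ in case (b). This contradicts the corresponding assumption. ∎

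## D Proofs of Section 4

### D.1 Proof of Proposition 4.1

Apply Theorem 2(a) with $\gamma=c/2$, $\varepsilon=1$, $\delta=0$ and $d=\kappa=\lfloor p^{\gamma/(2B)}\rfloor$. The radius in that theorem is at least $p^{1/q-c/2}\ge d^Bp^{1/q-c}$. On the resulting datasets both $\omega_f$ and $\mathcal R$ vanish at this radius, while the expected error is at least $0.99\sqrt d$. ∎

### D.2 Proof of Proposition 4.2

Apply Theorem 3 with parameter $\gamma/2$ and $S=p$, where $p$ is a fixed power of $m$ with $m^C\le p^\gamma$. Apply Lemma 3.1 with $d=k=1$ and $\bar r=p$, and let $\boldsymbol x=\boldsymbol x(\mathbf 1)$. Then $f(\boldsymbol x)=1$.

If $\varphi$ is satisfiable, the dataset $\boldsymbol x(v)$ is within distance $m^C\le p^\gamma$ of $\boldsymbol x$ and has $f(\boldsymbol x(v))=\chi(v)=-1$. If $\varphi$ is unsatisfiable, then $p^{1/q-\gamma}$ changes disturb at most $16p^{1-\gamma}\le p^{1-\gamma/2}$ inputs for large $p$, so $f$ does not change. ∎

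### D.3 Proof of Proposition 4.3

Apply Theorem 3 with $S=n$, where $n$ is a fixed power of $m$ with $m^{C+1}\le n^\gamma$. Let $f$ be the sign of $\Psi$ on the first $N$ bits, with $\mathrm{sign}(0)=1$. This function has a Boolean circuit of polynomial size. As before, we may assume that $\chi\not\equiv1$.

Draw a uniform $b\in\{\pm1\}$ and a uniform codeword with label $b$, and pad the codeword with ones to obtain $\boldsymbol x$. Clip the algorithm's output $M(\boldsymbol x)$ to $[-1,1]$.

If $\varphi$ is unsatisfiable, then $f(\boldsymbol x)=b$ and $\omega_f(\boldsymbol x;n^{1-\gamma})=0$, so $\mathbb E[bM(\boldsymbol x)]\ge1/3$. If $\varphi$ is satisfiable, the coupling of Appendix C.3 and Lemma 3.2, with $d=1$ and $\kappa=n^\gamma$, give $\mathbb E[bM(\boldsymbol x)]\le4/\sqrt m$. Repeated sampling decides satisfiability in randomized polynomial time. ∎
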